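# The Cost of Accuracy: Error Laws for Fixed-Order Exact-Support Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that meets a quota in one fixed-order pass can trade live memory against a library of precompiled plans. For a fixed iid source conditioned on a rank-$r$ additive constraint of subexponential probability, Zhang and Alanwar showed that width $S$ costs $\Theta(S^{-2/r})$ selector bits per symbol if the total-variation error only has to vanish. We determine how far that error can be reduced. At large fixed width and large length $m$, error $e^{-\lambda}$ with $2\le\lambda\le m$ requires
$$\exp\Theta\big(mS^{-2/r}+\sqrt{m\lambda}\,S^{-1/r}\big)$$
plans. Zero error costs the same order as $\lambda=m$, so exact generation halves the exponent.

For uniform $k$-of-$m$ selection with $k\le m/2$ and $60\le S\le k/403$, we find the logarithmic plan count up to absolute constants at every error in $[0,1/4]$. The upper bound holds for arbitrary positive weights. For fixed $k$ and zero error, we identify the exact exponent of $m$ as the value of a game on tries. It is asymptotic to $k/(4S)$ when $S$ and $k/S$ both grow, one quarter of the exponent for plans whose live counts are consecutive.

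## 1 Introduction

A counter with $k+1$ states samples a weighted $k$-subset exactly. With fewer states, part of the decision must be made in advance by choosing a plan. Zhang and Alanwar (2026) priced this exchange under an asymmetric requirement: every output must be legal, but the output distribution need only converge to the target. Their library may ignore rare words altogether. We ask what it costs to get those words right as well.

The answer changes the exchange rate. Their order $S^{-2/r}$ persists down to error $\exp\{-\Theta(mS^{-2/r})\}$ and no further. At zero error the order is $S^{-1/r}$, so a small selector rate needs about twice as many memory bits. The change is invisible to selector entropy, which stays at order $S^{-2/r}$ even for exact generation.

Our sharpest result concerns conditional-Poisson selection, the beam-search example of that paper. Fix $k$ and let the pool size $m$ grow. Removing just one of the counter's $k+1$ states raises the exact plan count from $1$ to $m^{1/\lceil k/2\rceil+o(1)}$. At much smaller widths, optimal plans keep scattered sets of counts alive, and plans restricted to a window of counts need polynomially larger libraries.

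We make three contributions, all for fixed output order:

- We determine the joint dependence on width and error, up to constant factors, for every fixed iid source of positive rank (Theorem 1).
- We prove a three-regime law for fixed-size selection whose constants do not depend on the density (Theorem 2).
- We characterize the zero-error exponent for each fixed budget and evaluate it asymptotically, including its leading constant (Theorem 3).

## 2 Accuracy–memory laws

**Execution model.** We use the model of Zhang and Alanwar. Symbol $a\in[q]$ carries an integer resource vector $v_a$. We translate and choose a lattice basis so that $v_1=0$ and the $v_a$ generate $\mathbb Z^r$. Put $\sigma_t(x)=\sum_{s\le t}v_{x_s}$. A word is *legal* if it lies in $E_m=\{\sigma_m=\ell_m\}$. A *target* is a positive product law conditioned on $E_m$.

A width-$S$ *plan* emits symbols from left to right using time-dependent kernels $W_t(x_t,q_t\mid q_{t-1})$. It has at most $S$ live states per layer and emits only legal words. For a target $P$, let $K(P,S,\varepsilon)$ be the least number of plans having a mixture within total variation $\varepsilon$ of $P$. The random plan index is $Z$. We set $\ln(1/0)=\infty$. The positive constants $c,C$ may change from line to line.

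**Tubes and cells.** A width-$S$ *tube* is a set
$$\{x\in E_m:\sigma_t(x)\in A_t\text{ for all }t\},\qquad |A_t|\le S,$$
where the sets $A_t$ are otherwise arbitrary. A *cell* is a set of legal words closed under splicing: if two members have the same $\sigma_t$, the length-$t$ prefix of one followed by the suffix of the other is a member. Its width is the largest number of values taken on it by one $\sigma_t$.

**Lemma 1 (Covering and partition).**

(a) Let $\nu$ be a law on $E_m$ with $2\varepsilon\nu\le P$ pointwise. If every width-$S$ tube has $\nu$-mass at most $\theta$, then $K(P,S,\varepsilon)\ge1/(2\theta)$.

(b) If $K$ disjoint cells of width at most $S$ have total $P$-mass at least $1-\varepsilon$, then $K(P,S,\varepsilon)\le K$.

*Proved in App. A.*

### 2.1 Core result: the accuracy law

**Theorem 1 (Accuracy law at every rank).** Fix a positive symbol law $p$ and resource vectors of rank $r\ge1$. Let $P_m=p^{\otimes m}(\cdot\mid E_m)$ and $w=S^{1/r}$. There is $C_0=C_0(p,v)$ such that the following holds whenever
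$$w\ge C_0,\qquad \frac m{w^2}\ge C_0\ln\frac m{p^{\otimes m}(E_m)}.\tag{1}$$
For $0\le\varepsilon\le1/4$ and $\lambda=\min\{\ln(1/\varepsilon),m\}$,
$$\ln K(P_m,S,\varepsilon)=\Theta_{p,v}\!\left(\frac m{w^2}+\frac{\sqrt{m\lambda}}w\right).\tag{2}$$
In particular, exact generation has $\ln K=\Theta_{p,v}(mS^{-1/r})$. Its minimum selector entropy $H(Z)$ is $\Theta_{p,v}(mS^{-2/r})$. *Proved in Apps. B and C.*

Under Zhang and Alanwar's assumption $p^{\otimes m}(E_m)=2^{-o(m)}$, condition (1) holds for every large fixed $S$ once $m$ is large. Dividing the exact selector rate by $c$ then costs $r\log_2c+O_{p,v}(1)$ memory bits. At vanishing error their law gives $(r/2)\log_2c+O_{p,v}(1)$.

**Proof roadmap.** The construction approximates prefix sums from coarse times to fine times. Each time inherits an earlier estimate unless that estimate is too far off. The words producing the same list of corrections form a cell, and a high-probability set of words produces few lists. No random codebook is needed.

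For the converse, we displace the prefix sum independently at $N$ checkpoints, each time by order $w$. Every tube misses each checkpoint with probability at least $1/2$. The change of measure costs $\exp O(N^2w^2/m)$, so error $e^{-\lambda}$ permits $N\asymp\sqrt{m\lambda}/w$.

### 2.2 Fixed-size selection: a third regime

For positive weights $\omega_1,\dots,\omega_m$, the conditional-Poisson law on $\{0,1\}^m$ is
$$P_\omega(x)\propto\mathbf 1\Big\{\sum_tx_t=k\Big\}\prod_t\omega_t^{x_t}.$$

**Theorem 2 (Three-regime law).** Let $k\le m/2$, $60\le S\le k/403$ and $0\le\varepsilon\le1/4$. Put $\lambda=\min\{\ln(1/\varepsilon),\ln\binom mk\}$. For equal weights,
$$1+\ln K(P_\omega,S,\varepsilon)=\Theta\!\left(1+\frac k{S^2}+\frac{\sqrt{k\lambda}}S+\frac\lambda S\right)\tag{3}$$
with absolute constants. The upper bound holds, with the same constant, for all positive weights. *Proved in Apps. B and C.*

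The pool size enters (3) only through the cap on $\lambda$, and no probability floor is required. The last term is forced by words whose ones accumulate in nested intervals.

### 2.3 Sharp boundary: the zero-error exponent

A *shape* $\tau$ is an ordered full binary tree with leaves $1,\dots,k$ and a length $\ell_e\ge0$ at every node, including the root and leaves. Identify a node with its interval of leaves $e=(a,a']$, and put $\partial e=\{a,a'\}$.

A set $\mathcal H$ of *hidden* nodes is *admissible* if
$$\Big|\{i\}\cup\bigcup_{e\in\mathcal H,\ e\ni j}\partial e\Big|\le S\quad\text{for every leaf }j\text{ and }i\in\{j-1,j\}.\tag{4}$$
The other nodes are *revealed*. Define
$$c_S(\tau)=\min_{\mathcal H\text{ admissible}}\sum_{e\notin\mathcal H}\ell_e,\qquad \alpha(k,S)=\max_\tau c_S(\tau),$$
where the maximum is over shapes whose root-to-leaf paths have total length at most one. Finally, let
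$$\Phi(x)=\max_{j\in\{0,1,2,\dots\}}j(1-jx).$$

**Theorem 3 (Exact exponent).** Fix $1\le S\le k$. For all large $m$ and all positive weights,
$$c_k\,m^{\alpha(k,S)}\le K(P_\omega,S,0)\le C_k\,m^{\alpha(k,S)}(\ln m)^{k-1}.\tag{5}$$
We have $\alpha(k,k)=1/\lceil k/2\rceil$. There are absolute constants $C,S_0$ such that, for $S\ge S_0$,
$$\Phi(S/k)\le\alpha(k,S)\le\Phi\big((1-CS^{-1/3})S/k\big).\tag{6}$$
Hence $\alpha(k,S)\to\Phi(x)$ if $S\to\infty$ and $S/k\to x>0$, and $\alpha(k,S)\sim k/(4S)$ if both $S$ and $k/S$ tend to infinity. *Proved in App. D.*

Call a plan *windowed* if its live counts at each layer lie among $S$ consecutive integers. Zhang and Alanwar's binary compiler is windowed.

**Proposition 1 (The price of windows).** For fixed $1\le S\le k$, exact generation of $P_\omega$ by windowed plans requires $\Theta_k(m^{\lfloor k/S\rfloor})$ plans as $m\to\infty$.

*Proof.* Fixing the positions of the $S$th, $2S$th, $\dots$ ones partitions the legal words into at most $m^{\lfloor k/S\rfloor}$ cells, each with counts in a window.

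Conversely, cut the positions into blocks of length $S$. Fill any $\lfloor k/S\rfloor$ of the first $\lfloor m/S\rfloor-1$ blocks with ones, and put the remaining ones at the end. Any two such words have counts differing by at least $S$ at some layer, so no windowed plan emits both. ∎

**Scope.** Our lower bounds allow all stochastic plans, including those with several states per resource sum. They do not cover programmable output order. Transition tables are uncharged, as in the original model. Theorems 1 and 2 give orders of magnitude and do not settle the leading constant at vanishing error.

## 3 Related work and conclusion

**Sampling interfaces.** Zhang and Alanwar (2026) introduced the problem and proved the vanishing-error law. We use their observation that a live state determines its resource sum, their realization of conditional laws as plans, and their lower bound for the first term of (2). Their support-counting converse also applies at zero error, but for the balanced binary target it gives only order $S^{-2}$, whereas the true order is $S^{-1}$. Gaps between exact and approximate synthesis have been studied for common information (Kumar, Li and El Gamal, 2014; Yu and Tan, 2020).

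**Metric entropy.** When the sets $A_t$ are intervals, the order $m/S$ is the classical entropy of Lipschitz paths (Kolmogorov and Tikhomirov, 1959). Related encodings answer approximate rank queries (Ben Basat, 2017). The two terms of (2) parallel the small-ball and Cameron–Martin entropy scales of Gaussian measures (Kuelbs and Li, 1993). Our refinement follows the adaptive dyadic idea of Birman and Solomyak (1967). A converse for plans must also handle scattered sets, and Theorem 3 shows that these can change the answer.

**Tries.** Compacted tries and searches that skip unstored bits are standard (Morrison, 1968; Ferragina and Grossi, 1999). They are used for monotone hashing by Belazzougui et al. (2011). The nested intervals in App. C.3 resemble the hard distribution of Assadi, Farach-Colton and Kuszmaul (2023). Monotone hashing returns one rank for each stored key, while a plan must keep a short list containing the rank at every position.

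**Conclusion.** In the range of Theorem 1, the exponent $2/r$ prices typical words and the exponent $1/r$ prices all words. Whether programmable order restores $2/r$ for exact generation remains open.

## Claim-to-proof index

| Claim | Upper bound | Lower bound |
|---|---|---|
| Theorem 1 | B.1, B.2 | C.1, C.2 |
| Theorem 2 | B.1, B.3 | C.1, C.3 |
| Theorem 3 | D.1, D.3, D.4 | D.2, D.3, D.4 |

## A Tubes, cells and queries

*Proof of Lemma 1.* (a) If prefixes with different sums reached one live state, a suffix emitted from that state would make one of them illegal. Each plan is therefore supported in a width-$S$ tube. The union of the $K$ tubes misses $P$-mass at most $\varepsilon$, and hence $\nu$-mass at most $1/2$. At $\varepsilon=0$ it misses no legal word. Thus $K\theta\ge1/2$.

(b) Within a cell, the set of completions of a prefix depends only on $(t,\sigma_t)$. Since $P$ has product weights, the same is true of the next-symbol law under $P$ conditioned on the cell. This conditional law is therefore a plan with state $\sigma_t$. Mixing in proportion to cell masses gives $P$ conditioned on the union, which is within $\varepsilon$ of $P$. ∎

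A *query protocol* repeatedly evaluates a function of one prefix sum. Both the position and the function are chosen deterministically from earlier answers. Each answer constrains only one prefix sum, so the legal words with a given transcript form a cell.

## B Constructions

We use negative association through the following consequence. For nonnegative functions of disjoint sets of variables, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations. Sums over disjoint blocks inherit this property, and independent variables have it. So do the coordinates of $P_\omega$: its generating polynomial is a multiple of the real stable polynomial $e_k(\omega_1z_1,\dots,\omega_mz_m)$, and laws with real stable generating polynomials are negatively associated (Borcea, Brändén and Liggett, 2009).

### B.1 Multiscale tracking

**Lemma B.1.** Let $b\ge1$. Let $\xi_1,\dots,\xi_M$ be negatively associated, with $\mathbb Ee^{t\xi_i}\le e^{bt^2}$ for $|t|\le1$ and partial sums $W_i$. For every power of two $L\in[1,b]$, there is a query protocol on the $W_i$ with these properties:

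- Its transcript always determines numbers $c_i$ with $|W_i-c_i|\le b$ for all $i$.
- For every $y\ge0$, some set of at most $\exp\{C(1+M/L+yL/b)\}$ transcripts has probability at least $1-e^{-y}$.

Here $C$ is absolute. For a given $y>0$, a suitable $L$ makes the exponent
$$O\big(1+M/b+\sqrt{My/b}+y/b\big).\tag{7}$$

*Proof.* Index $i$ has level $0$ if $L\mid i$, and level $j\ge1$ if it is an odd multiple of $L2^{-j}$. Its parent is $i^-=i-L2^{-j}$. There are at most $2^jM/L$ indices at level $j$. Set
$$\delta_j=\frac b{2(j+1)^2},\qquad \rho_j=\delta_0+\dots+\delta_j<b,\qquad c_0=0.$$
Process the levels in increasing order, each from left to right. At an index $i$ of level $j$, query the integer $u_i$ of least modulus such that
$$|W_i-c_{i^-}-u_i\delta_j|\le\rho_j,$$
and put $c_i=c_{i^-}+u_i\delta_j$. This gives the first property.

Let $V_i^\pm=\lfloor(\pm(W_i-W_{i^-}))_+/\delta_j\rfloor$. For $j\ge1$, the parent's error is at most $\rho_j-\delta_j$. For $j=0$ it is at most $\rho_0$. Therefore
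$$|u_i|\le V_i^++V_i^-+\mathbf 1\{j=0\}.$$
Chernoff's bound with $t=2^j\delta_j/(2bL)\le1$ gives, for integers $a\ge1$,
$$\Pr\{V_i^\pm\ge a\}\le e^{-t\delta_j(a-1/2)}\le e^{-\kappa_ja},\qquad \kappa_j=\frac bL\cdot\frac{2^j}{16(j+1)^4}.$$
Summing the tail gives $\mathbb Ee^{\kappa_jV_i^\pm/2}\le1+e^{-\kappa_j/2}$.

For a fixed level and sign, the $V_i^\pm$ are monotone in the same direction and depend on disjoint blocks. By Markov's inequality, except with probability $e^{-y-j-2}$,
$$\sum_{i\text{ of level }j}V_i^\pm\le\frac2{\kappa_j}\Big(\frac{2^jM}Le^{-\kappa_j/2}+y+j+2\Big).$$
The exceptional probabilities total less than $e^{-y}$. Write $j(i)$ for the level of $i$. Outside the exceptional events, using $b/L\ge1$,
$$\sum_i(j(i)+1)|u_i|\le\Gamma:=C(1+M/L+yL/b).$$
The number of integer vectors satisfying this inequality is at most
$$e^{2\Gamma}\prod_i\sum_{u\in\mathbb Z}e^{-2(j(i)+1)|u|}\le e^{2\Gamma}\prod_i\big(1+3e^{-2j(i)-2}\big)\le e^{2\Gamma+M/L}.$$
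For (7), take the largest power of two not exceeding $\min\{b,\max\{1,\sqrt{Mb/y}\}\}$. ∎

### B.2 Upper bounds in Theorem 1

Let $V=\max_{a,a'}\|v_a-v_{a'}\|_\infty$ and $b=\lfloor w/(5V)\rfloor\ge1$. Cut the positions into $M=\lceil m/b\rceil$ blocks of length at most $b$. In each resource coordinate, apply Lemma B.1 under $p^{\otimes m}$ to the centered block totals divided by $V$. Hoeffding's lemma verifies its hypothesis.

The combined transcript locates each coordinate of each $\sigma_t$ within $2Vb$, including times inside blocks. Its cell therefore has width at most $(4Vb+1)^r\le S$.

If $\varepsilon>e^{-m}$, take $y=\ln\{r/(\varepsilon\,p^{\otimes m}(E_m))\}$. The omitted cells then have $P_m$-mass at most $\varepsilon$. Otherwise take $y=\ln(2r)+m\ln(1/p_{\min})$, where $p_{\min}=\min_ap_a$. The omitted product mass is then less than $p_{\min}^m$, so no word is omitted. In both cases $y=O(\lambda+m/w^2)$ and $y=O(m)$. Equation (7) and Lemma 1(b) give the upper bound in (2).

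For entropy, take $L\in(b/2,b]$ and retain all cells. For every $y\ge0$, some $\exp\{C(m/w^2+y)\}$ cells carry $P_m$-mass at least $1-e^{-y}$. Number the cells by decreasing mass. Then $\mathbb E\ln Z=O(m/w^2)$. Comparison with the law $6/(\pi^2z^2)$ gives $H(Z)\le2\,\mathbb E\ln Z+\ln(\pi^2/6)$ in nats. ∎

### B.3 Upper bound in Theorem 2

Let $\pi_t=P_\omega\{X_t=1\}>0$, and place position $t$ at $s_t=\pi_1+\dots+\pi_t\in(0,k]$. Then $N(s)=\sum_{s_t\le s}X_t$ is a prefix count. For an interval $I$, let $N(I)$ count its ones, and let $N'(I)$ omit the contribution of its first position. Thus
$$N'(I)\ge N(I)-1,\qquad \mathbb EN'(I)\le|I|.$$

**First phase.** Put $b=\lfloor S/20\rfloor\ge3$ and $M=\lceil k/b\rceil$. Call the intervals $((i-1)b,ib]$, $1\le i\le M$, *roots*. By negative association, the centered count of a root has moment generating function at most
$$\exp\{(b+1)(e^t-1-t)\}\le e^{bt^2}\qquad(|t|\le1).$$
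Lemma B.1 places $N$ at each root endpoint in a known bracket $[\underline N,\overline N]$ of length $2b$.

**Second phase.** Call $I=(s,s']$ *wide* if $\overline N(s')-\underline N(s)\ge S$. Starting from the roots, bisect every wide interval. At its midpoint query $\lfloor N/b\rfloor$, which gives a bracket of length $b$, and recurse on both halves.

A wide interval has $N(I)\ge S-4b$, so $N'(I)\ge15b$. In particular its length is at least $\min_t\pi_t$, and the recursion terminates. Because $N$ is monotone, the transcript leaves at most $S$ possible counts throughout each final interval. All cells have width at most $S$.

**Counting transcripts.** Put $Y=\sum_{I\text{ wide}}N'(I)$. Earlier answers restrict the query in $I$ to at most
$$\frac{\overline N(s')-\underline N(s)}b+2\le\frac{N'(I)}b+7\le e^{N'(I)/b}$$
values. Guessing each answer uniformly among those values therefore reproduces a word's second phase with probability at least $e^{-Y/b}$. Hence each first-phase transcript has at most $e^{z/b}$ continuations coming from words with $Y\le z$.

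To bound $Y$, fix a finite family $\mathcal F$ of dyadic subintervals of roots, closed under taking parents. Write $\sum_{I\in\mathcal F}N'(I)=\sum_td_tX_t$. The intervals contributing to $d_t$ have depths $0,\dots,d_t-1$. Negative association gives
$$\mathbb E\,2^{\sum_td_tX_t}\le\exp\sum_t\pi_t(2^{d_t}-1)=\exp\sum_{I\in\mathcal F}2^{\operatorname{depth}(I)}\,\mathbb EN'(I)\le e^{b|\mathcal F|}.$$
When $\mathcal F$ is the family of wide intervals, $Y=\sum_td_tX_t\ge15b|\mathcal F|$. There are at most $4^f$ binary trees with $f$ nodes. Consequently,
$$\mathbb E\,2^{Y/2}\le\sum_{\mathcal F}2^{-15b|\mathcal F|/2}e^{b|\mathcal F|}\le\Big(\sum_{f\ge0}4^fe^{-4bf}\Big)^M\le2^M.$$
Thus $Y\le2M+3y$ except with probability $e^{-y}$. The second phase adds $O((M+y)/b)$ to (7). Taking $y=\ln(2/\varepsilon)$ proves the upper bound when $\varepsilon\ge\binom mk^{-1}$.

For smaller $\varepsilon$, run the construction with equal weights and error $\frac12\binom mk^{-1}$. The retained cells contain every legal word. By Lemma 1(b), that partition generates every $P_\omega$ exactly. ∎

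## C Converses

### C.1 Random checkpoints

**Lemma C.1.** Fix resource vectors of rank $r\ge1$ and $\gamma>0$, and put $w=S^{1/r}$. Let $Q$ be uniform on the words with a legal histogram $(n_a)$. Suppose that $n_1\ge\gamma m$ and $\gamma\kappa\le n_a\le\kappa\le m$ for $a\ge2$. If $C\kappa/w^2\le y\le\kappa$, there is a law $\nu\le e^{y/4}Q$ under which every width-$S$ tube has mass at most
$$4\exp(-c\sqrt{\kappa y}/w).$$
The constants depend only on $v$ and $\gamma$.

*Proof.* Put $U=\lceil2w\rceil$ and $N=\lfloor c_1\sqrt{\kappa y}/U\rfloor$, with $c_1$ small. If $N=0$, take $\nu=Q$. Otherwise, choosing $C$ large in terms of $c_1$ ensures
$$\kappa/U^2\le N\le c_1\kappa/U.$$

Set $t_j=\sum_a\lfloor jn_a/N\rfloor$. For $0<j<N$ and $a\ge2$, draw independent uniform offsets $u_{j,a}\in\{0,\dots,U-1\}$. Prescribe $\lfloor jn_a/N\rfloor+u_{j,a}$ copies of $a$ in the first $t_j$ positions, with symbol $1$ filling the rest. Keep the full histogram equal to $(n_a)$. The count of $a$ in each block $(t_{j-1},t_j]$ is $n_a/N+O(U)$, which lies in $[n_a/(2N),2n_a/N]$ for small $c_1$. Arrange each block uniformly. This defines $\nu$.

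Choose $r$ symbols with linearly independent resource vectors. Given the other offsets at checkpoint $j$, their offsets yield $U^r$ distinct values of $\sigma_{t_j}$. Thus $\nu\{\sigma_{t_j}\in A_{t_j}\}\le S/U^r\le1/2$. The checkpoints are independent, so every tube has mass at most $2^{1-N}$, which is the claimed bound.

On the support of $\nu$,
$$\frac{\nu(x)}{Q(x)}=\frac{U^{-(q-1)(N-1)}}{Q\{\text{block histograms equal those of }x\}}.$$
Under the iid law $(n_a/m)$, the denominator is the product of the $N$ block-histogram probabilities divided by the probability of $(n_a)$. By Stirling's formula, the last probability is at most $C\kappa^{-(q-1)/2}$. Stirling's formula and the bound of relative entropy by $\chi^2$ show that each block probability is at least
$$c(\kappa/N)^{-(q-1)/2}\exp(-CU^2N/\kappa).$$
Use $\kappa/N\le U^2$ in $N-1$ factors and $\kappa/N\le\kappa$ in the last. Since $N\le N^2U^2/\kappa$,
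$$\nu/Q\le\exp(C'N^2U^2/\kappa)\le\exp(C'c_1^2y),$$
where $C'$ does not depend on $c_1$. Choose $c_1^2\le1/(4C')$. ∎

### C.2 Lower bounds in Theorem 1

Zhang and Alanwar (2026, App. F) prove that the support of one width-$S$ plan has $P_m$-mass at most
$$p^{\otimes m}(E_m)^{-1}(1-\Lambda_{p,v}(S))^{m/2},\qquad \Lambda_{p,v}(S)=\Theta_{p,v}(S^{-2/r}).$$
By (1), this is at most $e^{-cm/w^2}$. A union bound gives the first term of (2). For an exact mixture with components $P_z$, it also gives
$$H(Z)\ge I(X;Z)=\mathbb E_Z D(P_Z\|P_m)\ge cm/w^2.$$

The second term matters only when $\lambda\ge Cm/w^2$. Let $Q$ be uniform on the words with the most likely legal histogram. That histogram has product probability at least $p^{\otimes m}(E_m)(m+1)^{-q}$. For large $C_0$, condition (1) and Hoeffding's inequality force $n_a\ge p_{\min}m/2$ for all $a$. Also $Q\le(m+1)^qP_m\le e^{\lambda/4}P_m$.

Lemma C.1 with $\kappa=m$ and $y=\lambda$ gives $\nu\le e^{\lambda/2}P_m$. Since $2\varepsilon e^{\lambda/2}\le2\sqrt\varepsilon\le1$, Lemma 1(a) yields $\ln K\ge c\sqrt{m\lambda}/w-\ln8$. Condition (1) absorbs the additive constant. ∎

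### C.3 Lower bound in Theorem 2

Let $P$ be uniform. Since $\ln K\ge0$, it suffices to prove each term up to an additive constant.

**The first two terms.** Suppose $N=\lfloor k/(C_1S^2)\rfloor\ge1$, with $C_1$ large, and form $N$ nearly equal blocks. Under iid Bernoulli$(k/m)$ bits, each block total has atoms at most $C\sqrt{N/k}\le1/(2S)$. A tube therefore has probability at most $2^{1-N}C\sqrt{N/k}$, where the last factor enforces the endpoint. The endpoint has probability at least $c/\sqrt k$. So the tube has $P$-mass at most $C\sqrt N2^{-N}$, which proves the term $k/S^2$.

Next put $y=\min\{\lambda,k\}$. If $y<Ck/S^2$, then $\sqrt{ky}/S$ is covered by the first term. Otherwise Lemmas C.1 and 1(a), with $\kappa=k$, give $\ln K\ge c\sqrt{ky}/S-C$. This proves (3) for $\lambda\le10k$.

**Nested intervals.** Assume $\lambda>10k$, so that $\lambda/S$ is the dominant term. Put
$$h=\Big\lfloor\frac\lambda{10k}\Big\rfloor,\quad u=\min\{h,3S\},\quad B=256^{\lfloor h/u\rfloor},\quad G=\Big\lceil\frac{400S}u\Big\rceil,$$
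$$k_0=uG\le403S,\qquad J=\lfloor k/k_0\rfloor\ge1,\qquad \rho=\frac m{4k\cdot512^h}.$$
Because $4e\cdot512^h\le e^{9h}\le e^{\lambda/k}\le em/k$, we have $\rho\ge1$.

Begin the word with $J$ regions whose common length is the largest multiple of $(2B)^u$ not exceeding $m/(2J)$. Since $(2B)^u\le512^h$, this length is at least $\rho k_0(2B)^u$. In each region $I_0$, independently, do the following.

1. Draw independent uniform digits $d_i\in[B]$ and ranks $g_i\in\{(i-1)G+1,\dots,iG\}$ for $1\le i\le u$. Set $g_0=0$.
2. For $i=1,\dots,u$, place $g_i-g_{i-1}$ ones uniformly in the left half of $I_{i-1}$. Cut its right half into $B$ equal parts, and let $I_i$ be part $d_i$.
3. Place $k_0-g_u$ ones uniformly in $I_u$.

Place the remaining $k-Jk_0$ ones uniformly after the regions. Call the resulting law $\nu$.

Each placement puts some $a\le k_0$ ones among at least $\rho k_0$ positions, so it has at least $\rho^a$ outcomes. Hence
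$$\nu\le\rho^{-k}\le(4e\cdot512^h)^kP\le e^{0.9\lambda}P.$$
As $2\varepsilon e^{0.9\lambda}\le2e^{-0.1\lambda}\le1$, Lemma 1(a) applies.

**Mass of a tube.** Fix a tube and a region, and subtract the fixed number of earlier ones from the sets $A_t$. Let $D_i$ be the index of the first of the $B$ parts at step $i$ that contains a position $t$ with $g_i\notin A_t$. Set $D_i=\infty$ if there is none. This index depends only on $g_i$ and $d_1,\dots,d_{i-1}$.

The prefix count equals $g_i$ throughout the parts preceding $I_i$. A word in the tube therefore has $d_i\le D_i$. If $d_i<D_i$, then $g_i\in A_{t^*}$, where $t^*$ is the first position of $I_u$. So at least one of two events occurs.

- *At least $u/2$ indices have $d_i=D_i$.* Condition on the ranks and expose the digits in order. The probability is at most $2^uB^{-u/2}\le8^{-u\lfloor h/u\rfloor}\le8^{-h/2}$.
- *At least $u/2$ indices have $g_i\in A_{t^*}$.* This is impossible if $u=3S$, because the ranks are distinct. Otherwise $u=h$. Condition on the digits, which fix $t^*$. The events $g_i\in A_{t^*}$ are independent, and their probabilities sum to at most $S/G\le u/400$. Chernoff's bound gives probability at most $(e/200)^{u/2}\le8^{-h}$.

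The region stays in the tube with probability at most $2\cdot8^{-h/2}\le2^{-h/2}$. The regions are independent, so the tube has mass at most $2^{-Jh/2}\le e^{-c\lambda/S}$. ∎

## D The trie game

First take $m=2^h$, and view a legal word as its set of $h$-bit keys $y_1<\dots<y_k$. The prefix count at a cut $t$ is the number of keys at most $t$.

Each node of the compacted binary trie carries a *skip string*: the longest run of bits shared by its keys after the parent's branching bit. At the root it starts with the first bit. The lengths of these strings define a shape $\tau$. The key sets with this shape correspond bijectively to the $2^{\sum_e\ell_e}$ choices of skip strings.

A shape is determined by the common-prefix lengths of consecutive keys, so at most $h^{k-1}$ shapes occur. We prove
$$3^{-2k}\max_\tau2^{c_S(\tau)}\le K(P_\omega,S,0)\le\sum_\tau2^{c_S(\tau)},\tag{8}$$
where $\tau$ ranges over those shapes.

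### D.1 From hidden nodes to cells

Fix $\tau$, an optimal admissible $\mathcal H$, and all revealed skip strings. Over all choices, these classes partition the legal words. We show that each is a cell of width at most $S$.

Suppose members $y,y'$ both have $j$ keys at most $t$, with $0<j<k$. The pairs $(y_j,y_{j+1})$ and $(y'_j,y'_{j+1})$ have common prefixes of the same length. Both are prefixes of $t$, so they coincide. Thus $(y_j,y'_{j+1})$ has exactly that common prefix, and the splice has shape $\tau$. Each skip string can be read from any key below its node, so the revealed strings are preserved. Splicing at $j=0$ or $j=k$ changes nothing.

For the width, descend the tree using the bits of $t$ at the branching depths, reaching a leaf $j$. This path depends only on $\tau$ and $t$. If $t$ first disagrees with a member's skip strings at $e=(a,a']$, its count is $a$ or $a'$, according to the direction of disagreement. If it never disagrees, the count is $j$.

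Let $e^*$ be the first revealed node on the path at which $t$ disagrees. The count is then either a boundary of a hidden ancestor of $e^*$ or one fixed boundary $i$ of $e^*$. Apply (4) at the extreme leaf of $e^*$ adjacent to $i$. If there is no such $e^*$, apply (4) at leaf $j$ with $i=j$. In both cases at most $S$ counts occur. Lemma 1(b) gives the upper bound in (8).

### D.2 From tubes to hidden nodes

Let $T_\tau$ be the members of a width-$S$ tube that have shape $\tau$. For $y\in T_\tau$ and a node $e$, consider all members of $T_\tau$ agreeing with $y$ at the proper ancestors of $e$. Label $e$ *least* if $y$ has their least skip string at $e$. Otherwise label it *greatest* if $y$ has their greatest string, and *inner* in the remaining case. The labels and the strings at inner nodes determine $y$, from the root down.

The inner nodes form an admissible set. To see this, take a leaf $j$ and the cut immediately before or after $y_j$. There $y$ has count $j-1$ or $j$, respectively. For each inner node $e=(a,a']\ni j$, some member agrees with $y$ above $e$ and has a larger string at $e$. Its count at this cut is $a$. A member with a smaller string has count $a'$. All values listed in (4) thus lie in one set $A_t$.

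There are $2k-1$ nodes, so
$$|T_\tau|\le3^{2k-1}\,2^{\sum_e\ell_e-c_S(\tau)}.$$
The tubes of an exact library cover every word of shape $\tau$. This proves the lower bound in (8).

### D.3 Passing to the exponent

Dividing the lengths of an occurring shape by $h$ shows that $c_S(\tau)\le\alpha h$. Conversely, take a shape attaining $\alpha$. Replace its lengths by $\lfloor(h-k)\ell_e\rfloor$, and lengthen the leaves until every key has $h$ bits. This shape occurs and costs at least $\alpha(h-k)-2k$.

For general $m$, use the first $2^{\lfloor\log_2m\rfloor}$ positions for the lower bound. For the upper bound, use $2^{\lceil\log_2m\rceil}$ positions and keep only words whose ones lie in the first $m$. This restriction preserves splicing. Equation (5) follows.

### D.4 Evaluating the game

**Lower bound in (6).** Let $S\ge2$, $j\ge1$ and $jS<k$, and put $n=\lfloor k/j\rfloor$. Take a tree containing $j$ disjoint subtrees with $n$ leaves each. In local numbering, their internal nodes are $(i,n]$ for $0\le i\le n-2$. Give these nodes length $1/(n-1)$, and all other nodes length zero.

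Hiding $u\ge1$ of these nodes in one subtree produces $u+2$ values in (4), at its last leaf with $i=n-1$. So at most $S-2$ can be hidden in each subtree, and
$$\alpha\ge j\Big(1-\frac{S-2}{n-1}\Big)\ge j\Big(1-\frac{jS}k\Big).$$

**Upper bound in (6).** Fix a shape whose paths have length at most one, and put $g=\lfloor S^{1/3}\rfloor$. Hide all *small* nodes, meaning those with at most $g^2$ leaves. Together with $i$, they contribute at most $g^2+1$ values to (4).

The large nodes form a tree with fewer than $k/g^2$ terminal nodes. It splits into fewer than $2k/g^2$ chains, in which every node except the last has exactly one large child. There are fewer than $k$ large nodes. Cut the chains into at most
$$n_0=k/g+2k/g^2$$
segments of at most $g$ consecutive nodes. Each segment has at most $g+1$ boundary values. Therefore we may hide
$$s=\lfloor(S-g^2-1)/(g+1)\rfloor$$
of the segments met by any one root-to-leaf path.

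Measure depth by accumulated length. A segment $z$ occupies a half-open interval $I_z\subseteq[0,1)$ of length $\ell_z$. The segments met by one path have disjoint intervals, because a path can leave a segment early only by entering a small node. Reveal the zero-length segments for free. For the others, put
$$x=\frac s{n_0},\qquad f(y)=x\sum_{z:\,y\in I_z}\frac1{\ell_z},\qquad\text{so that}\quad\int_0^1f\le s.$$
Draw $\theta$ uniformly from $[0,1)$. Mark the depths $y$ with $\int_0^yf\in\theta+\mathbb Z$, and hide each segment containing a mark. Almost surely there are at most $s$ marks, so the hidden set is admissible.

Segment $z$ is revealed with probability $(1-\int_{I_z}f)_+$. Let $\mathcal Z(y)$ be the set of segments containing depth $y$ for which this probability is positive, and let $j(y)=|\mathcal Z(y)|$. By Cauchy–Schwarz, the expected revealed length is
$$\int_0^1\Big(j(y)-f(y)\sum_{z\in\mathcal Z(y)}\ell_z\Big)dy\le\int_0^1\big(j(y)-xj(y)^2\big)dy\le\Phi(x).$$
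Now $x\ge(1-CS^{-1/3})S/k$ and $\Phi$ is nonincreasing, which proves (6). The two limits follow because $\Phi$ is continuous on $(0,\infty)$ and $\Phi(x)\sim1/(4x)$ as $x\downarrow0$.

**One state short.** Let $S=k$ and $u=\lceil k/2\rceil$. Choose a tree containing the nested nodes $(i,k-i]$ for $0\le i<u$. Give each of them length $1/u$, and all other nodes length zero. Hiding all $u$ of them produces $k+1$ values in (4), so $\alpha(k,k)\ge1/u$.

For the reverse inequality, assume $k\ge2$, the case $k=1$ being immediate. A root-to-leaf path with $n$ nodes has $n+1$ boundary values. Hence everything can be hidden unless some path has $k$ nodes. In that case there are exactly two such paths, ending at sibling leaves $j$ and $j+1$. After reflection, $j\ge u$.

Group the nodes containing leaf $j$ by their left boundary $a\in\{0,\dots,j-1\}$, and reveal only the lightest group. Its length is at most $1/j\le1/u$. On both long paths the value $a$ is now absent from (4), unless it is the added value $i=j-1$ at leaf $j$. In that case leaf $j$ is revealed, and the value $j$ is absent instead. The hidden set is admissible, so $\alpha(k,k)=1/u$. ∎
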